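# Transversality Suffices: Global Recovery of Latent-Variable Gaussian Graphical Models at Any Latent Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-variable Gaussian graphical model writes a precision matrix as a sparse matrix minus a low-rank one. Transversality of the two tangent spaces at the true pair makes this decomposition locally well-posed. We show that it also makes the decomposition globally computable. Suppose the rank is at most $r$ and the squared sine of the angle between the spaces is at least $\gamma>0$. A randomized algorithm then lists $\exp(\mathrm{poly}(r/\gamma))$ decompositions, one of which is statistically accurate. Its cost is $\exp(\mathrm{poly}(r/\gamma))$ times a fixed polynomial in the dimension and the number of digits of accuracy. It needs no initial point, no incoherence or irrepresentability condition, and no bound on latent eigenvalues or edge strengths. The graph may be unknown, of any maximum degree $d$, if transversality survives the addition of $d$ edges per vertex. It follows that the number of transversal decompositions is bounded independently of the dimension. Conversely, there can be $2^{\Omega(r/\gamma)}$ of them, and finding one in time $2^{o(r/\gamma)}$ times a polynomial would refute the exponential time hypothesis. For exact data, a known graph and fixed rank, the upper and lower exponents agree up to logarithms.

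## 1 Introduction

When some coordinates of a Gaussian vector are hidden, the precision matrix of the $p$ observed coordinates takes the form

$$\Theta^\star=S^\star-L^\star,\qquad L^\star\succeq0. \tag{1}$$

The support of $S^\star$ is the graph of the observed variables given the hidden ones, and the rank of $L^\star$ is at most the number of hidden variables (Chandrasekaran et al., 2012). The components can be separated to first order when the tangent spaces of the sparse and low-rank matrices meet only at zero. The angle between these spaces measures the local conditioning of the problem.

Known global guarantees ask for much more than a positive angle. Convex estimators are analyzed under a small product of degree and coherence, or under irrepresentability (Chandrasekaran et al., 2011; 2012; Hsu et al., 2011; Peng and Shen, 2026). Nonconvex methods use incoherence or small latent entries (Netrapalli et al., 2014; Xu et al., 2017). With a known graph the task is matrix completion from a fixed pattern, where the comparable conditions involve fixed numerical thresholds (Saunderson et al., 2012; Liu et al., 2021). Transversality by itself has been used to prove local uniqueness (Shapiro et al., 2019).

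The starting point of this work is *Taming Latent Ill-Conditioning in Gaussian Graphical Model Estimation* (Anonymous, 2027). It proves that, at any positive angle, scaled gradient descent converges locally at a rate independent of the latent condition number $\kappa_L$. The support and rank must be known, and both the initial error and the noise must be below the smallest positive latent eigenvalue $\sigma_\star$. The sufficient conditions for its initializer imply $\sqrt p\,\|L^\star\|_{\max}\le\sigma_\star/2$, and hence $\kappa_L\le\sqrt p/2$, at every sample size. We ask whether transversality alone permits the decomposition to be found, whatever the latent spectrum.

There are two reasons for doubt. Positive semidefinite completion is NP-hard already at rank two (E.-Nagy et al., 2013). Transversal decompositions also need not be unique. For example, split eight variables into two groups of four, join all pairs across the groups, and set

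$$L_\pm=u_\pm u_\pm^\top,\qquad u_\pm=(\mathbf 1_4,\pm\mathbf 1_4). \tag{2}$$

Both matrices are transversal to the graph, and their difference is supported on it. The right goal is therefore a short list. We show that its length can be made independent of the dimension, the graph and the latent eigenvalues.

The proof rests on two facts. First, transversality lets the visible residual determine weights that dominate the rows of the unknown error. A bounded sample of rows drawn with these weights determines the error approximately. Second, at an error scale far from every latent eigenvalue, progress can be verified from the data. Unverified guesses are thus needed at only $O(r\log(2r/\gamma))$ scales, however widely the eigenvalues are spread.

Several ingredients are borrowed. Guessing a solution on a random sample is the exhaustive sampling method of Arora et al. (1999). Razenshteyn et al. (2016) treat sketches of the unknown factors as variables in weighted low-rank approximation with structured weights. Row-norm sampling comes from Frieze et al. (2004), and stagewise treatment of the spectrum from Netrapalli et al. (2014) and Hardt and Wootters (2014). Counting solutions by their output probabilities follows Karger (1993). The closest fixed-parameter result we know, by Fomin et al. (2018), takes the total number of sparse entries as a parameter. Here that number is unrestricted.

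Our contributions are:

1. We prove that recovery is fixed-parameter tractable in the rank and the transversality constant, for known or unknown graphs and under spectral-norm noise (Theorem 1 and Corollary 4).
2. We bound the number of transversal decompositions independently of $p$. For a known graph and fixed rank, the exponent is nearly linear in $1/\gamma$ (Theorem 2 and Corollary 3).
3. We show that exponential dependence on $r/\gamma$ is necessary for the list size and, under the exponential time hypothesis, for the running time (Theorem 5).

**Organization and notation.** Section 2 describes the algorithm and Section 3 its guarantee. Section 4 draws consequences, and Section 5 gives lower bounds. All proofs are in the appendix.

A graph is a symmetric set of off-diagonal index pairs. The space $\mathcal M_\Omega$ consists of the symmetric matrices supported on $\Omega$ and the diagonal. Its orthogonal projection is $\mathcal P_\Omega$, and $\mathcal P_\Omega^\perp$ is the complementary projection. The matrix $Z_\Gamma$ keeps only the entries of $Z$ in $\Gamma$, and $x_J$ is defined likewise for vectors. Unmarked norms are Euclidean or Frobenius, $\circ$ is the entrywise product, and $\dagger$ is the pseudoinverse.

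## 2 The Proposed Algorithm

### 2.1 Model class and residual

The input consists of a symmetric pilot estimate $Y$ of $\Theta^\star$, a tolerance $\zeta>0$, a rank bound $r\ge1$, a constant $\gamma\in(0,1]$, a graph $\Omega_0$ and an integer $0\le d<p$. Edges of $\Omega_0$ are allowed freely, and each vertex may have $d$ further edges at unknown positions. Thus $d=0$ means a known graph, while $\Omega_0=\emptyset$ means an entirely unknown one.

Let $\mathcal G$ be the family of graphs disjoint from $\Omega_0$ with maximum degree at most $d$. Put

$$D=d+1,\qquad s_{\rm tot}=|\Omega_0|+pD,\qquad K=\lceil1000\,r/\gamma\rceil. \tag{3}$$

For a latent candidate $L$, choose $\Gamma\in\mathcal G$ maximizing $\|(Y+L)_\Gamma\|$, and define

$$S(L)=\mathcal P_{\Omega_0\cup\Gamma}(Y+L),\qquad Z'=Y+L-S(L),\qquad \mathrm{res}(L)=\|Z'\|_{\rm op}+\max_{\Gamma'\in\mathcal G}\|Z'_{\Gamma'}\|. \tag{4}$$

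Both maximizations are maximum-weight degree-constrained subgraph problems, which are solvable in polynomial time (Gabow, 1983).

### 2.2 Anchor proposals

Given $L$ within distance $\delta$ of $L^\star$, Algorithm 1 tries to produce a much closer matrix. It samples a few rows, called anchors, and guesses a factorization of the error on them. It then extends the guess to every column by regression. Columns with a large residual are fitted robustly, and the others are denoised together.

Set

$$\theta=K^{-4},\qquad \eta=K^{-11},\qquad \Lambda=K^6,\qquad k=\Lambda^9. \tag{5}$$

The map $\mathrm{trim}$ sets the $d$ entries of largest magnitude of a vector to zero. The mask $O$ is zero on $\Omega_0$ and the diagonal, and one elsewhere.

**Algorithm 1** Anchor proposal

**Require:** $L\succeq0$ of rank at most $r$, and a scale $\delta$. Divide $Y$ and $L$ by $\delta$ on entry, and multiply the output by $\delta$.

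1. Let $U_0$ be an orthonormal basis of the range of $L$. Set $b_i=U_0^\top e_i$ and $R=-O\circ(Y+L)$.
2. Set $\tau_i=\|\mathrm{trim}(Re_i)\|$ and $H=\{i:\tau_i+\|b_i\|>\eta/\sqrt D\}$.
3. Form $\widetilde R$ from $R$ by zeroing the columns in $H$ and then trimming each row. Form $\bar R$ by replacing each singular value $\sigma$ of $\widetilde R$ with $(\sigma-K\eta)_+$.
4. Set $w_i=p^{-1/2}+\|b_i\|+\tau_i\mathbf 1\{i\in H\}+\|\bar Re_i\|$ and $\pi_i=w_i^2/\|w\|^2$.
5. Draw $j_1,\dots,j_k$ independently from $\pi$. Let $\Phi$ have rows $e_{j_a}^\top/\sqrt{k\pi_{j_a}}$, and let $\Pi_i=\mathrm{diag}(O_{j_1i},\dots,O_{j_ki})$.
6. Set $\chi_a=k^{-1}\min\{1/(D\pi_{j_a}),\Lambda^3\}$. Call $J\subseteq[k]$ *cheap* if $\sum_{a\in J}\chi_a\le d/D+\gamma/16$.
7. Draw $r_1$ uniformly from $\{0,\dots,r\}$. Draw $\widehat W=[\widehat U,\widehat N]$ uniformly from the Frobenius ball of radius $2\Lambda$, where $\widehat U$ is $k\times r_1$ and $\widehat N$ is $k\times\mathrm{rank}(L)$.
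8. For $i\in H$, obtain $\hat c_i$ by minimizing $\|(\Pi_i(\Phi Re_i-\widehat Uc-\widehat Nb_i))_{[k]\setminus J}\|$ over $c$ and cheap $J$.
9. For $i\notin H$, set $\hat c_i=(\widehat U^\top\Pi_i\widehat U)^\dagger\widehat U^\top(\Phi\bar Re_i-\Pi_i\widehat Nb_i)$.
10. Project each $\hat c_i$ onto the ball of radius $K\sqrt{\pi_i}$. Let $V$ be spanned by the columns of $U_0$ and the rows of $\widehat C=[\hat c_1,\dots,\hat c_p]$.
11. Draw $\widehat\Delta$ uniformly from the symmetric matrices with range in $V$ and norm at most $2$. **Return** a nearest positive semidefinite matrix of rank at most $r$ to $L+\widehat\Delta$.

### 2.3 Multiscale search

A proposal succeeds with a small probability that does not depend on $p$. Chaining proposals blindly would multiply these probabilities over all scales. Algorithm 2 avoids this by first looking for a proposal whose progress can be verified.

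**Algorithm 2** Multiscale search

1. Set $L_0=0$, $\delta_0=K^{22}\zeta+\gamma^{-1/2}(\|Y\|+\sqrt p\,\zeta)$ and $\delta_t=2^{-t}\delta_0$. Let $T$ be the first index with $\delta_T\le K^{22}\zeta$.
2. For $t=0,\dots,T-1$:
   - Run Algorithm 1 on $(L_t,\delta_t)$ independently $\lceil e^{K^{56}}\log(2T)\rceil$ times. In each output, zero the eigenvalues below $K\delta_t$.
   - If a resulting matrix $L'$ satisfies $\|L'-L_t\|\le2\delta_t$ and $\mathrm{res}(L')\le\delta_t/K$, accept it as $L_{t+1}$.
   - Otherwise let $L_{t+1}$ be the output of one fresh run of Algorithm 1 on $(L_t,\delta_t)$.
3. **Return** $(\widehat S,\widehat L)=(S(L_T),L_T)$.

We count real arithmetic operations. Eigendecomposition and sampling from the stated distributions are treated as primitives of polynomial cost.

## 3 Global Recovery without Latent-Eigenvalue Dependence

### 3.1 Assumptions and error measures

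Let $\mathcal T_\star$ be the span of the matrices $xy^\top+yx^\top$ with $x\in\mathrm{range}(L^\star)$ and $y\in\mathbb R^p$.

**Assumption 1 (Transversality).** *The matrix $L^\star\succeq0$ has rank at most $r$, and $S^\star\in\mathcal M_\Omega$, where $\Omega=\Omega_0\cup\Gamma^\star$ for some $\Gamma^\star\in\mathcal G$. Moreover,*

$$\|\mathcal P^\perp_{\Omega\cup\Gamma}X\|^2\ge\gamma\|X\|^2\qquad\text{for all }X\in\mathcal T_\star,\ \Gamma\in\mathcal G. \tag{6}$$

For $d=0$ this is exactly the condition $\|\mathcal P_\Omega\mathcal P_{\mathcal T_\star}\|_{\rm op}\le1-\gamma_\star$ of Anonymous (2027), with $\gamma=1-(1-\gamma_\star)^2\ge\gamma_\star$. For $d>0$ it also covers the edges a competing decomposition may use. Proposition 6 shows that the true graph alone would not be enough. In either case, (6) involves only the tangent space at the true pair.

**Assumption 2 (Pilot accuracy).** *The error $E=Y-(S^\star-L^\star)$ satisfies*

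$$\|E\|_{\rm op}+\sqrt{s_{\rm tot}}\,\|E\|_{\max}\le\zeta. \tag{7}$$

We measure the error of each component in Frobenius norm. The Frobenius norm of $E$ itself may be much larger than $\zeta$, as it is for sampled data.

### 3.2 Recovery guarantee

**Theorem 1 (Global list recovery).** *Let $(S^\star,L^\star)$ be any pair satisfying Assumptions 1–2. With probability at least $\exp(-K^{58})$, Algorithm 2 returns a pair with*

$$\|\widehat L-L^\star\|\le K^{22}\zeta,\qquad\|\widehat S-S^\star\|\le3K^{22}\zeta. \tag{8}$$

*A run takes $\exp(O(K^{56}))\,p^{O(1)}\,T\log(2T)$ operations, where $T=O(\log(2p+\|Y\|/\zeta))$ and the implied constants are absolute. Hence $\lceil e^{K^{58}}\log(1/\beta)\rceil$ independent runs give a list containing such a pair with probability at least $1-\beta$.*

The list size and the error multiplier depend only on $r/\gamma$. Some latent eigenvalues may lie below the noise while others are arbitrarily large. The degree $d$ does not enter the exponent.

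The powers of $K$ are not optimized. With a known graph and noise that is small in Frobenius norm, a better choice of anchors gives a nearly optimal dependence on $\gamma$.

**Theorem 2 (Known graph).** *Suppose in addition that $d=0$ and $\|E\|\le\zeta$. A variant of Algorithm 2 attains (8) with probability at least $1/N$, in $N\,p^{O(1)}\,T\log(2T)$ operations, where*

$$N=\exp\!\big(O(r^3\gamma^{-1}\log^3K)\big). \tag{9}$$

## 4 Identifiability and Statistical Consequences

The guarantee applies to every transversal pair compatible with the input, and one output cannot be close to two distant pairs. This gives a structural result.

**Corollary 3 (Dimension-free finite ambiguity).** *Fix $\Theta$, $\Omega_0$, $d$, $r$ and $\gamma$. At most $\exp(K^{58})$ pairs $(S,L)$ with $S-L=\Theta$ satisfy Assumption 1. If $d=0$, their number is at most $N$ in (9).*

For sampled data, let $\widehat\Sigma$ be the second-moment matrix of $n$ independent draws from $\mathcal N(0,(\Theta^\star)^{-1})$.

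**Corollary 4 (Statistical error).** *Suppose Assumption 1 holds, $0\prec\Theta^\star\preceq MI$, $p\ge2$, $\beta\in(0,1/2)$, and $n\ge40(p\log9+\log(4/\beta))$. Take*

$$Y=\frac{n-p+1}{n}\widehat\Sigma^{-1},\qquad\zeta=20M\sqrt{\frac{s_{\rm tot}\log(4p^2/\beta)}{n}}.$$

*Form the list in Theorem 1 and discard the pairs with $\mathrm{res}(\widehat L)>7K^{22}\zeta$. With probability at least $1-2\beta$, some remaining pair satisfies (8), and every remaining pair satisfies $\|\widehat S-\widehat L-\Theta^\star\|_{\rm op}\le8K^{22}\zeta$.*

For fixed $r$, $\gamma$ and $M$, and $\beta=p^{-c}$, the rate is $\sqrt{s_{\rm tot}\log p/n}$. This is the order obtained by Anonymous (2027) inside the local neighborhood. No lower bound on the eigenvalues of $\Theta^\star$ or $L^\star$ is used here.

Signal strength matters only for exact selection. If all edges exceed $6K^{22}\zeta$ in magnitude, thresholding the accurate $\widehat S$ at $3K^{22}\zeta$ gives the signed graph. If $\sigma_\star>2K^{22}\zeta$, the number of eigenvalues of the accurate $\widehat L$ above $K^{22}\zeta$ is the true rank.

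## 5 Lower Bounds

The randomized exponential time hypothesis states that 3-SAT has no bounded-error algorithm whose running time is subexponential in the number of variables.

**Theorem 5 (Exponential dependence is necessary).** *Let $d=0$, $r\ge3$ and $\gamma\le1/32$, and suppose $\Theta^\star$ is given exactly.*

*(a) Some precision matrix has at least $2^{r/(48\gamma)}$ decompositions satisfying Assumption 1. Their latent parts are at pairwise distance at least $2$.*

*(b) Under the randomized exponential time hypothesis, no algorithm running in time $2^{o(r/\gamma)}p^{O(1)}$ solves the following problem with probability $1/2$. Given $\Omega_0$ and a precision matrix having a decomposition that satisfies Assumption 1, output a matrix within distance $1/2$ of some $L\succeq0$ with $\mathrm{rank}(L)\le r$ and $\Theta^\star+L\in\mathcal M_{\Omega_0}$. This remains true with $r=3$ fixed, or with $\gamma=1/32$ fixed.*

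*Both statements hold for models whose precision and latent condition numbers are at most $2$.*

For each fixed $r\ge3$ and a known graph, the logarithm of the largest possible number of decompositions is therefore $1/\gamma$ up to logarithmic factors. The hard instances have nearly flat latent spectra, so their difficulty is unrelated to latent ill-conditioning.

Two natural strengthenings of Corollary 3 are false.

**Proposition 6.** *At rank one and constant $\gamma$, the number of transversal decompositions can grow linearly in $p$ in each of the following cases:*

*(a) $\mathcal M_{\Omega_0}$ is replaced by an arbitrary linear space of symmetric matrices;*

*(b) the graph is unknown, $d=3$, and (6) is required only for $\Gamma=\emptyset$.*

Part (a) shows that our results do not follow from the angle condition by general geometry. They use the fact that the sparse space is spanned by matrix entries.

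## 6 Conclusion and Discussion

Transversality at the true pair governs global recovery as well as local convergence. For bounded rank and an angle bounded away from zero, a precision matrix has boundedly many transversal decompositions, and they can be approximated in polynomial time. Neither conclusion requires the graph or the exact rank to be known, and neither restricts the latent spectrum.

The algorithm establishes tractability, but its constants rule out practical use. Its error multiplier also grows with $r$, unlike that of the local theory. For a known graph, a gap remains between the exponents $r/\gamma$ and $r^3/\gamma$. We do not know whether a nearly linear exponent in $1/\gamma$ is possible for unknown graphs or under spectral-norm noise.

## Appendix

**Guide.** Appendix A fixes notation and Appendix B proves three lemmas. Appendices C and D prove Theorems 1 and 2. Appendix E proves the corollaries, and Appendix F the lower bounds.

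## A Notation and Constants

Let $P_\star$ project onto the range of $L^\star$, and put $Q_\star=I-P_\star$. The component of a symmetric matrix $X$ orthogonal to $\mathcal T_\star$ is $Q_\star XQ_\star$. The positions in column $i$ unaffected by the sparse component are

$$\mathcal C_i=\{j\ne i:(j,i)\notin\Omega\}.$$

For $\Gamma\in\mathcal G$, the set $\Omega\cup\Gamma$ and the diagonal together have at most $2s_{\rm tot}$ entries. Hence (7) gives

$$\|Ee_i\|\le\sqrt p\,\|E\|_{\max}\le\frac{\zeta}{\sqrt D},\qquad\|O\circ E\|_{\rm op}\le\zeta,\qquad\|\mathcal P_{\Omega\cup\Gamma}E\|\le\sqrt2\zeta,\qquad\|\mathcal P^\perp_{\Omega\cup\Gamma}E\|_{\rm op}\le\sqrt2\zeta. \tag{10}$$

Numerical simplifications in Appendices B–D use the parameter definitions and $K\ge1000r/\gamma$.

## B Proofs of Supporting Lemmas

### B.1 Transversality along one column

**Lemma 7.** *If $x\in\mathrm{range}(L^\star)$, $i\in[p]$ and $|J|\le d$, then $\|x_{\mathcal C_i\setminus J}\|^2\ge\gamma\|x\|^2$.*

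*Proof.* Let $\Gamma\in\mathcal G$ be the star joining $i$ to $J\cap\mathcal C_i$, and let $X=xe_i^\top+e_ix^\top\in\mathcal T_\star$. Then $\|X\|^2\ge2\|x\|^2$ and $\|\mathcal P^\perp_{\Omega\cup\Gamma}X\|^2=2\|x_{\mathcal C_i\setminus J}\|^2$. Apply (6). □

### B.2 The acceptance test

**Lemma 8.** *Let $L\succeq0$ have rank at most $r$, and put $\Delta=L^\star-L$.*

*(a) We have $\|S(L)-S^\star\|\le2\|\Delta\|+3\zeta$ and $\mathrm{res}(L)\le6\|\Delta\|+7\zeta$.*

*(b) Suppose that $\|\Delta\|\le3\delta$, every nonzero eigenvalue of $L$ is at least $K\delta$, $\mathrm{res}(L)\le\delta/K$, and $\zeta\le\delta/(2K)$. Then $\|\Delta\|\le\delta/2$.*

*Proof.* Let $Z=Y+L=S^\star+E-\Delta$, and let $\Gamma$ and $Z'$ be as in (4).

(a) We have

$$S(L)-S^\star=\mathcal P_{\Omega\cup\Gamma}(E-\Delta)-Z_{\Gamma^\star\setminus\Gamma}.$$

Maximality of $\Gamma$ gives $\|Z_{\Gamma^\star\setminus\Gamma}\|\le\|Z_{\Gamma\setminus\Gamma^\star}\|=\|(E-\Delta)_{\Gamma\setminus\Gamma^\star}\|$. The first bound now follows from (10).

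For the second, write $Z'=E-(\Delta+S(L)-S^\star)$. The term $E$ contributes at most $\zeta$ to the residual. The other term contributes at most twice its Frobenius norm.

(b) Since $Q_\star L=-Q_\star\Delta$ and $L=LL^\dagger L$,

$$\|Q_\star\Delta Q_\star\|=\|Q_\star\Delta L^\dagger\Delta Q_\star\|\le\frac{\|\Delta\|^2}{K\delta}\le\frac{3\|\Delta\|}{K}.$$

Applying (6) to the tangent part of $\Delta$ gives

$$\|\mathcal P^\perp_{\Omega\cup\Gamma}\Delta\|\ge(\sqrt\gamma-6/K)\|\Delta\|\ge\tfrac12\sqrt\gamma\,\|\Delta\|.$$

Also $\mathcal P^\perp_{\Omega\cup\Gamma}(E-\Delta)=Z'-Z'_{\Gamma^\star}$, so

$$\|\mathcal P^\perp_{\Omega\cup\Gamma}\Delta\|_{\rm op}\le\mathrm{res}(L)+\sqrt2\zeta\le2\delta/K.$$

The nuclear norm of $\Delta$ is at most $\sqrt{2r}\|\Delta\|$. Therefore

$$\frac\gamma4\|\Delta\|^2\le\langle\Delta,\mathcal P^\perp_{\Omega\cup\Gamma}\Delta\rangle\le\sqrt{2r}\,\|\Delta\|\,\frac{2\delta}K,$$

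and $\|\Delta\|\le8\sqrt{2r}\,\delta/(\gamma K)\le\delta/2$. □

### B.3 Success of a proposal

**Lemma 9.** *If $\|L-L^\star\|\le\delta$ and $\zeta\le K^{-22}\delta$, then Algorithm 1 returns a matrix within $K^{-2}\delta$ of $L^\star$ with probability at least $\exp(-K^{56})$.*

*Proof.* Rescale so that $\delta=1$ and $\zeta\le\eta^2$. Put

$$\Delta=L^\star-L,\qquad P_0=U_0U_0^\top,\qquad g_i=\|\Delta e_i\|+\|b_i\|.$$

Then $\|g\|\le2\sqrt r$ and $R=O\circ(\Delta-E)-S^\star_{\Gamma^\star}$. Since $Q_\star\Delta=Q_\star\Delta P_0$,

$$\|Q_\star\Delta e_i\|\le\|b_i\|. \tag{11}$$

**Step 1: the weights dominate the error.** Let $E_H$ keep the columns of $E$ in $H$. Let $A$ be $O\circ\Delta$ with the columns in $H$ zeroed, and let $\mathcal B=\{i:g_i>K\sqrt{\pi_i}\}$. We claim that

$$\|E_H\|\le K\eta,\qquad\|\bar R\|\le1,\qquad\|\bar R-A\|_{\rm op}\le2K\eta,\qquad\|g_{\mathcal B}\|\le K^2\eta. \tag{12}$$

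Trimming leaves the least norm among all deletions of at most $d$ entries. Deleting the positions in $\Gamma^\star$ gives the upper bound below. Lemma 7 and (11), applied to the untrimmed positions in $\mathcal C_i$, give the lower bound:

$$\sqrt\gamma\,\|P_\star\Delta e_i\|-\|b_i\|-\|Ee_i\|\le\tau_i\le\|\Delta e_i\|+\|Ee_i\|. \tag{13}$$

As $\|Ee_i\|\le\eta/(2\sqrt D)$, it follows that

$$\|\Delta e_i\|\le3\gamma^{-1/2}\max\{\tau_i+\|b_i\|,\ \eta/\sqrt D\}. \tag{14}$$

For $i\in H$, the upper bound in (13) gives $g_i\ge\eta/(2\sqrt D)$. Thus $|H|\le16rD/\eta^2$, and (10) yields $\|E_H\|\le4\sqrt r\,\eta\le K\eta$. In particular, $\|\tau_H\|\le2$.

We next bound the effect of trimming rows. Suppose $y$ agrees with $x$ outside a set $J^\star$ of size at most $d$, and let $J$ be the set trimmed from $y$. Then

$$\mathrm{trim}(y)-x=y_{J^\star\setminus J}-x_{J\cup J^\star},\qquad\|y_{J^\star\setminus J}\|\le\|x_{J\setminus J^\star}\|.$$

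Hence $\|\mathrm{trim}(y)-x\|\le2\sqrt{2d}\,\|x\|_\infty$.

Let $P_\Delta$ project onto the range of $\Delta$, so that $\sum_j\|P_\Delta e_j\|^2\le2r$. For $i\notin H$, (14) gives

$$|\Delta_{ji}|\le\|P_\Delta e_j\|\,\|\Delta e_i\|\le3\eta\|P_\Delta e_j\|/\sqrt{\gamma D}.$$

Apply the trimming bound to each row, with $x$ the corresponding row of $O\circ(\Delta-E)$ restricted to columns outside $H$. Summing squares over the rows and using (10),

$$\|\widetilde R-A\|_{\rm op}\le2\sqrt{2d}\left(3\eta\sqrt{\frac{2r}{\gamma D}}+\frac\zeta{\sqrt D}\right)+\zeta\le K\eta.$$

By Weyl's inequality, each singular value of $\bar R$ is at most the corresponding singular value of $A$. Also $\|\bar R-\widetilde R\|_{\rm op}\le K\eta$. This proves the second and third bounds in (12).

For the last bound, set $\xi_i=\|P_\star(A-\bar R)e_i\|$, so that $\|\xi\|\le2\sqrt rK\eta$. For $i\notin H$ and $x=P_\star\Delta e_i$, Lemma 7 and (11) give

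$$\gamma\|x\|^2-\|x\|\|b_i\|\le\langle x,Ae_i\rangle\le\|x\|(\|\bar Re_i\|+\xi_i).$$

Thus $g_i\le(3w_i+\xi_i)/\gamma$. For $i\in H$, (14) gives $g_i\le4w_i/\gamma$. In both cases,

$$g_i\le4\max\{w_i,\xi_i\}/\gamma. \tag{15}$$

Since $\|w\|\le5\sqrt r$, we have $4w_i/\gamma\le K\sqrt{\pi_i}$. So $g_i\le4\xi_i/\gamma$ on $\mathcal B$, which completes (12).

**Step 2: a factorization with bounded rows.** Let $U$ contain orthonormal eigenvectors of $L^\star$ for its eigenvalues that are at least $\theta$. Put $C=U^\top\Delta$ and $N_0=(I-UU^\top)\Delta U_0$. Then

$$\Delta=UC+N_0U_0^\top+(I-UU^\top)L^\star(I-P_0),$$

and the last term has norm at most $\sqrt r\,\theta$. The identity

$$U=P_0U+(I-P_0)\Delta U(U^\top L^\star U)^{-1}$$

shows that row $j$ of $U$ has norm at most $2g_j/\theta$. Row $j$ of $N_0$ then has norm at most $3g_j/\theta$.

Let $\bar W=[\bar U,\bar N]$ be $[U,N_0]$ with the rows in $\mathcal B$ zeroed. By (12), this changes the matrix by at most $5K^2\eta/\theta\le\theta/2$. We obtain

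$$\Delta=\bar UC+\bar NU_0^\top+F,\qquad\|F\|\le2\sqrt r\,\theta,\qquad\|\bar W^\top e_j\|\le\Lambda\sqrt{\pi_j}. \tag{16}$$

In particular, $\|\bar U\|_{\rm op}\le1$, and $\|\Phi\bar W\|\le\Lambda$ for every choice of anchors. For unit $c$ and $|J|\le d$, Lemma 7 gives

$$\|(\bar Uc)_{\mathcal C_i\setminus J}\|^2\ge(\sqrt\gamma-\theta)^2\ge7\gamma/8. \tag{17}$$

**Step 3: the anchors serve most columns.** Let $J_i^\star=\{a:(j_a,i)\in\Gamma^\star\}$. Call column $i$ *good* if $J_i^\star$ is cheap and

$$\sum_{a\notin J,\ j_a\in\mathcal C_i}(\Phi\bar Uc)_a^2\ge\frac\gamma4\|c\|^2\qquad\text{for all }c\text{ and all cheap }J. \tag{18}$$

We show that each column is good with probability at least $1-\Lambda^{-2}$.

By Hoeffding's inequality, a sum of $k$ independent variables in $[0,\Lambda^3/k]$ deviates from its mean by more than $\gamma/16$ in a given direction with probability at most

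$$\exp(-\Lambda^3\gamma^2/128)\le e^{-\Lambda^2}.$$

The cost of $J_i^\star$ is such a sum, and its mean is at most $d/D$. So $J_i^\star$ is cheap except with this probability.

Now fix a unit vector $c$ and put $x=\bar Uc$. Let $\alpha$ be the $D$-th largest of the numbers $x_j^2$, $j\in\mathcal C_i$, which exists by (17). Set $\lambda=D\alpha+\gamma/8\in[\gamma/8,2]$ and

$$Z_a=\mathbf 1\{j_a\in\mathcal C_i\}\min\{(\Phi x)_a^2,\lambda\chi_a\}.$$

Since $(\Phi x)_a^2\le\Lambda^2/k\le\lambda\Lambda^3/k$, the cap $\Lambda^3$ in $\chi_a$ does not affect $Z_a$. By (17),

$$\mathbb E\sum_aZ_a=\sum_{j\in\mathcal C_i}\min\{x_j^2,\lambda/D\}\ge d\alpha+\frac{7\gamma}8\ge\frac{\lambda d}D+\frac{3\gamma}4.$$

Except with probability $e^{-\Lambda^2}$, the sum is therefore at least $\lambda d/D+5\gamma/8$. Any cheap set contributes at most $\lambda d/D+\gamma/8$ to it. For this $c$, the left side of (18) is then at least $\gamma/2$ for all cheap $J$ simultaneously.

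Apply this to a $\sqrt\gamma/(5\Lambda)$-net of the unit sphere with at most $\Lambda^{2r}$ points. Because $\|\Phi\bar U\|_{\rm op}\le\Lambda$ and $1/\sqrt2-1/5>1/2$, (18) follows. The total failure probability is at most $(1+\Lambda^{2r})e^{-\Lambda^2}\le\Lambda^{-2}$.

**Step 4: regression.** Put $\nu=\theta/\Lambda$. Suppose that $r_1$ is the number of columns of $U$ and that

$$\|\widehat W-\Phi\bar W\|\le\nu. \tag{19}$$

Conditionally on any anchors, this has probability at least $(\nu/(2\Lambda))^{2kr}/(r+1)$. Write $c_i=Ce_i$ and $z_i=(c_i,b_i)$. Then $\Delta e_i=\bar Wz_i+Fe_i$ and $\|z_i\|\le g_i$. For good $i$, (18) holds with $\widehat U$ in place of $\Phi\bar U$ and $\gamma/16$ in place of $\gamma/4$.

First let $i\in H$ be good. The objective in line 8 at the feasible point $(c_i,J_i^\star)$ is at most $\|\Phi(F-E)e_i\|+\nu g_i$. The same bound holds at the minimizer $(\hat c_i,\widehat J)$. Subtracting the two residuals on the anchors with $a\notin\widehat J$ and $j_a\in\mathcal C_i$ gives

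$$\|\hat c_i-c_i\|\le\frac8{\sqrt\gamma}\big(\|\Phi(F-E)e_i\|+\nu g_i\big). \tag{20}$$

Next let $i\notin H$ be good, and put $G=\bar R-A+O\circ F$. We have $\widehat U^\top\Pi_i\widehat U\succeq(\gamma/16)I$, and line 9 gives

$$\widehat U^\top\Pi_i\widehat U(\hat c_i-c_i)=\widehat U^\top\big(\Phi Ge_i+\Pi_i(\Phi\bar W-\widehat W)z_i\big).$$

Consequently,

$$\|\hat c_i-c_i\|\le\frac{16}\gamma\big(\|\bar U^\top\Phi^\top\Phi Ge_i\|+\nu\|\Phi Ge_i\|+2\theta g_i\big). \tag{21}$$

For $i\notin\mathcal B$, the ball in line 10 contains $c_i$. Projection therefore preserves (20) and (21), and leaves an error of at most $2K\sqrt{\pi_i}$ even if $i$ is not good. For $i\in\mathcal B$, the error after projection is at most $2g_i$. Combining the cases,

$$\|\widehat C-C\|\le\frac{16}\gamma\big(\Xi+2\theta\|g\|\big)+2\|g_{\mathcal B}\|, \tag{22}$$

where

$$\Xi=\|\Phi F\|+\|\Phi E_H\|+\|\bar U^\top\Phi^\top\Phi G\|+\nu\|\Phi G\|+K\Big(\sum_{i\text{ not good}}\pi_i\Big)^{1/2}.$$

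The variable $\Xi$ depends only on the anchors. By (12) and (16), $\|G\|\le3$ and $\|\bar U^\top G\|\le3\sqrt r\,\theta$. Moreover, $\mathbb E\,\Phi^\top\Phi=I$, and independence gives

$$\mathbb E\|\bar U^\top\Phi^\top\Phi G-\bar U^\top G\|^2\le\frac1k\sum_j\frac{\|\bar U^\top e_j\|^2\|G^\top e_j\|^2}{\pi_j}\le\frac{9\Lambda^2}k.$$

Using Step 3 and Jensen's inequality,

$$\mathbb E\,\Xi\le2\sqrt r\,\theta+K\eta+3\sqrt r\,\theta+\frac{3\Lambda}{\sqrt k}+3\nu+\frac K\Lambda\le6\sqrt r\,\theta.$$

With probability at least $1/2$, the anchors satisfy $\Xi\le12\sqrt r\,\theta$. On that event and (19), bound (22) gives $\|\widehat C-C\|\le K\theta$.

**Step 5: the final guess.** Let $P_V$ project onto $V$, whose dimension is at most $2r$. By (16),

$$\|\Delta(I-P_V)\|\le\|C-\widehat C\|+\|F\|\le2K\theta.$$

Symmetry of $\Delta$ yields $\|\Delta-P_V\Delta P_V\|\le4K\theta$. The ball in line 11 has dimension at most $3r^2$. Hence $\|\widehat\Delta-P_V\Delta P_V\|\le K\theta$ with conditional probability at least $(K\theta/2)^{3r^2}$.

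In that case $L+\widehat\Delta$ is within $5K\theta$ of $L^\star$, and the output is within $10K\theta\le K^{-2}$ of $L^\star$. The overall probability is at least

$$\frac1{2(r+1)}\Big(\frac{K^{-16}}2\Big)^{2kr}\Big(\frac{K^{-3}}2\Big)^{3r^2}\ge\exp(-K^{56}),$$

since $k=K^{54}$. □

## C Proof of Theorem 1

We track the event $\mathcal I_t=\{\|L_t-L^\star\|\le\delta_t\}$. Since $L^\star\in\mathcal T_\star$,

$$\sqrt\gamma\,\|L^\star\|\le\|\mathcal P_\Omega^\perp L^\star\|=\|\mathcal P_\Omega^\perp(E-Y)\|\le\|Y\|+\sqrt p\,\zeta.$$

So $\mathcal I_0$ holds. Fix $t<T$, so that $\zeta\le K^{-22}\delta_t$, and condition on a history satisfying $\mathcal I_t$.

**Accepted matrices make progress.** An accepted $L'$ is within $3\delta_t$ of $L^\star$ and meets the other hypotheses of Lemma 8(b). Acceptance therefore implies $\mathcal I_{t+1}$. If nothing is accepted, Lemma 9 applies to the fresh proposal. Thus $\mathcal I_{t+1}$ always has conditional probability at least $\exp(-K^{56})$.

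**Most scales lead to acceptance.** Call $t$ *critical* if $L^\star$ has an eigenvalue in $[K^{-2}\delta_t,2K\delta_t]$. Suppose $t$ is not critical. By Lemma 9, with probability at least $1-1/(2T)$, one of the proposals is within $K^{-2}\delta_t$ of $L^\star$.

By Weyl's inequality, each eigenvalue of that proposal is either below $2K^{-2}\delta_t$ or above $K\delta_t$. Zeroing the small ones gives $L'$ with $\|L'-L^\star\|\le3\sqrt rK^{-2}\delta_t$. Hence $\|L'-L_t\|\le2\delta_t$, and Lemma 8(a) gives

$$\mathrm{res}(L')\le18\sqrt rK^{-2}\delta_t+7\zeta\le\delta_t/K.$$

Some matrix is therefore accepted.

**There are few critical scales.** The scales halve at each step, so each positive eigenvalue makes at most $2+3\log_2K$ of them critical. Their number is at most $r(2+3\log_2K)\le K^2/2$. Multiplying the conditional probabilities,

$$\Pr(\mathcal I_T)\ge\Big(1-\frac1{2T}\Big)^T\exp\big(-K^{56}\,r(2+3\log_2K)\big)\ge\exp(-K^{58}). \tag{23}$$

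On $\mathcal I_T$, the first bound in (8) holds, and Lemma 8(a) gives the second.

Line 8 of Algorithm 1 can be executed by enumerating the $2^k$ subsets and solving a least-squares problem for each. All other steps cost $(pk)^{O(1)}$. Finally, $\delta_0/(K^{22}\zeta)\le1+\sqrt p+\|Y\|/\zeta$, which bounds $T$. This proves the operation count. □

## D Proof of Theorem 2

Modify Algorithm 1 by taking $H=[p]$, $\bar R=0$ and $k=\lceil K\log K\rceil$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from the powers of two in $[1/(2\Lambda),1]$. Replace line 8 by

$$\hat c_i\in\arg\min_c\|\mathrm{diag}(\omega)\Pi_i(\Phi Re_i-\widehat Uc-\widehat Nb_i)\|.$$

We follow the proof of Lemma 9, again with $\delta=1$. Now $\|E_H\|=\|E\|\le\eta^2$ and $\|\tau\|\le2$. Inequality (13) gives (15) with $\xi_i=\|Ee_i\|$. Thus (12) holds, and Step 2 is unchanged.

**A change of measure.** For the analysis, define the distribution

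$$\pi'_j=\frac{\|\bar U^\top e_j\|^2}{2r}+\Big(1-\frac{\|\bar U\|^2}{2r}\Big)\pi_j.$$

By (16), $\pi_j/2\le\pi'_j\le\Lambda^2\pi_j$. Suppose for now that the anchors are drawn from $\pi'$. Let $\Phi'$ have rows $e_{j_a}^\top/\sqrt{k\pi'_{j_a}}$.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite matrices of order at most $r$ have norm at most $\ell$, and their sum has mean at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $re^{-\mu/(8\ell)}$.

The matrix $\bar U^\top\Phi'^\top\Pi_i\Phi'\bar U$ is such a sum, with $\ell=2r/k$ and, by (17), $\mu=\gamma/2$. Call $i$ good if this matrix is at least $\gamma I/4$. Each column fails to be good with probability at most $re^{-k\gamma/(32r)}\le\Lambda^{-2}$.

Given any anchors, with probability at least $\Lambda^{-k}$ the weights satisfy

$$\omega_a\le\sqrt{\pi_{j_a}/\pi'_{j_a}}<2\omega_a\qquad\text{for all }a.$$

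Suppose that this and (19) hold. For good $i$, the least singular value of $\mathrm{diag}(\omega)\Pi_i\widehat U$ is at least $\sqrt\gamma/4-\nu\ge\sqrt\gamma/8$. The weighted residual at $c_i$ has norm at most $\|\Phi'(F-E)e_i\|+\nu g_i$. Hence (20) holds with $\Phi'$, and (22) holds with

$$\Xi=\|\Phi'F\|+\|\Phi'E\|+K\Big(\sum_{i\text{ not good}}\pi_i\Big)^{1/2}.$$

As before, $\Xi\le12\sqrt r\,\theta$ with probability at least $1/2$ under $\pi'$. Since $\pi\ge\Lambda^{-2}\pi'$, the same set of anchor sequences has probability at least $\Lambda^{-2k}/2$ under the actual distribution $\pi$.

**Conclusion.** Step 5 now shows that the modified proposal succeeds with probability at least

$$\frac{\Lambda^{-3k}}{2(r+1)}\Big(\frac{K^{-16}}2\Big)^{2kr}\Big(\frac{K^{-3}}2\Big)^{3r^2}\ge K^{-60kr}.$$

Use $\lceil K^{60kr}\log(2T)\rceil$ proposals per scale in Algorithm 2. The argument for (23) gives success probability at least

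$$\tfrac12K^{-60kr^2(2+3\log_2K)}=\exp\big(-O(r^3\gamma^{-1}\log^3K)\big).$$

Each proposal costs $(pk)^{O(1)}$, so the operation count follows. □

## E Proofs of the Corollaries

*Proof of Corollary 3.* Take any finite family of distinct pairs as in the statement. Their latent parts are distinct. Run Algorithm 2 with $Y=\Theta$ and with $\zeta$ so small that the closed balls of radius $K^{22}\zeta$ about these latent parts are disjoint. Each pair satisfies Assumption 2 with $E=0$, so each ball contains $\widehat L$ with probability at least $\exp(-K^{58})$. These probabilities sum to at most one. For $d=0$, use Theorem 2 instead. □

*Proof of Corollary 4.* Put $h=\log(4p^2/\beta)$, $h'=p\log9+\log(4/\beta)$ and $n'=n-p+1$. Then $h\le h'\le2ph$, $n'\ge0.98n$ and $h'\le n'/32$.

For fixed $x\ne0$, the ratio $n'\,x^\top\Theta^\star x/x^\top Yx$ has the $\chi^2_{n'}$ distribution (Muirhead, 1982, Theorem 3.2.12). By Laurent and Massart (2000, Lemma 1),

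$$|\chi^2_{n'}/n'-1|\le2\sqrt{z/n'}+2z/n'$$

except with probability $2e^{-z}$. For $z\le h'$, the right side is at most $2.36\sqrt{z/n'}\le0.42$. Inverting the ratio gives

$$|x^\top Ex|\le5M\|x\|^2\sqrt{z/n}.$$

Apply this with $z=h$ to the $p^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$. Polarization gives $\|E\|_{\max}\le5M\sqrt{h/n}$. Apply it with $z=h'$ to a $1/4$-net of the unit sphere of size at most $9^p$. This gives $\|E\|_{\rm op}\le10M\sqrt{h'/n}$. Both bounds hold except with probability $\beta$, and they imply (7) because $s_{\rm tot}\ge p$.

By Theorem 1, the list then contains a pair satisfying (8), except with a further probability $\beta$. By Lemma 8(a), that pair is not discarded. Finally, every pair in the list satisfies $\|\widehat S-\widehat L-\Theta^\star\|_{\rm op}\le\mathrm{res}(\widehat L)+\zeta$. □

## F Proofs of the Lower Bounds

### F.1 Proof of Theorem 5

**Construction.** Let $q=\lfloor1/(16\gamma)\rfloor-1$, so that $q\ge\max\{1,1/(48\gamma)\}$. Consider signs $s_{\ell,a}$ for $\ell\in[r]$ and $a\in[q]$, with $s_{\ell,0}=1$. Impose $m\ge0$ equations

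$$\sum_{\ell=1}^r\varepsilon_{c\ell}\,s_{\ell,a(c,\ell)}=v_c,\qquad c\in[m]. \tag{24}$$

Here $\varepsilon_{c\ell},v_c\in\{0,\pm1\}$, each equation has at most three nonzero coefficients, and $a(c,\ell)\in\{0,\dots,q\}$.

Create a group $I_{\ell,a}$ of four vertices for each $\ell$ and each $0\le a\le q$. The groups with a given $\ell$ form block $\ell$. Add two vertices $x_c,y_c$ per equation, and put $\rho=1/(16(m+1)(q+1))$. Prescribe the following off-diagonal entries of the latent matrix.

| Pair of vertices | Prescribed value |
|---|---|
| in the same group | $1$ |
| in different blocks | $0$ |
| $x_c$ and a vertex of $I_{\ell,a(c,\ell)}$ | $\rho\,\varepsilon_{c\ell}^2$ |
| $y_c$ and a vertex of $I_{\ell,0}$ | $\rho\,\varepsilon_{c\ell}$ |
| $x_c$ and $y_c$ | $\rho^2v_c$ |

Let $\Omega_0$ consist of all other off-diagonal pairs. Let $Z$ hold the prescribed values and be zero elsewhere, and set $\Theta^\star=3pI-Z$. Its eigenvalues lie in $[2p,4p]$. The condition $\Theta^\star+L\in\mathcal M_{\Omega_0}$ says exactly that $L$ has the prescribed entries.

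**Decompositions correspond to solutions.** Let such an $L$ be the Gram matrix of vectors in $\mathbb R^r$. The $r$ blocks span nonzero, mutually orthogonal subspaces, so each spans a line. Within a group, four scalars have all pairwise products equal to one, so they equal a common sign.

After an orthogonal change of coordinates, the vectors of $I_{\ell,a}$ are therefore $s_{\ell,a}e_\ell$, with $s_{\ell,0}=1$. The third and fourth rows of the table force the vectors of $x_c$ and $y_c$ to be

$$\rho\sum_\ell\varepsilon_{c\ell}^2\,s_{\ell,a(c,\ell)}e_\ell\qquad\text{and}\qquad\rho\sum_\ell\varepsilon_{c\ell}e_\ell.$$

The last row is then (24). Conversely, each solution of (24) gives such a matrix $L$. Its entries between $I_{\ell,0}$ and $I_{\ell,a}$ equal $s_{\ell,a}$.

**Every such decomposition is transversal.** Write $L=BB^\top$, with the vectors above as the rows of $B$. Let $B_0$ be $B$ with the rows $x_c,y_c$ zeroed. We first check transversality for the tangent space $\mathcal T_0$ at $B_0B_0^\top$, one submatrix at a time.

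On diagonal block $\ell$, an element of $\mathcal T_0$ has the form $uv^\top+vu^\top$, where $u$ has entries $s_{\ell,a}/\sqrt{4(q+1)}$. Its squared norm is at most $4\|v\|^2$. For each group $I$,

$$\sum_{i\ne j\in I}(v_i+v_j)^2=4\|v_I\|^2+2\Big(\sum_{i\in I}v_i\Big)^2.$$

The prescribed positions thus carry at least a fraction $\gamma_0=1/(4(q+1))$ of the squared norm.

Entries between different blocks are all prescribed. The entries between an equation vertex and block $\ell$ form a multiple of $u$, and a fraction $1/(q+1)$ of their squared norm is prescribed. Entries between equation vertices vanish. So (6) holds on $\mathcal T_0$ with constant $\gamma_0$.

Now $B^\top B\succeq B_0^\top B_0=4(q+1)I$ and $\|B-B_0\|_{\rm op}\le\rho\sqrt{6m}$. Hence $\kappa_L\le2$, and the two range projectors differ by at most $\rho\sqrt m$ in operator norm. The tangent projections differ by at most $2\rho\sqrt m$. For $X$ tangent at $L$, it follows that

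$$\|\mathcal P_{\Omega_0}^\perp X\|\ge(\sqrt{\gamma_0}-4\rho\sqrt m)\|X\|\ge\tfrac12\sqrt{\gamma_0}\,\|X\|\ge\sqrt\gamma\,\|X\|.$$

**Part (a).** Take $m=0$. There are $2^{rq}$ solutions, and any two of the corresponding latent matrices differ by $2$ in some entry.

**Part (b).** By the sparsification lemma (Impagliazzo et al., 2001) and the linear-size reduction of Schaefer (1978), the hypothesis excludes bounded-error algorithms of time $2^{o(n_0)}$ for one-in-three satisfiability with $n_0$ variables.

Such an instance can be written in the form (24) whenever $n_0\le q\lfloor r/3\rfloor$. Choose three disjoint sets of $\lfloor r/3\rfloor$ blocks, and place one copy of every variable in each set. Link the copies by equations $s-s'=0$. Write each clause as $\pm s\pm s'\pm s''=-1$, taking its three literals from the three different sets.

The resulting input has polynomial size. If the instance is satisfiable, an output as in (b) reveals a satisfying assignment through the signs of its entries, and the assignment can be checked. Take either $r=3$ and $\gamma=1/(16(n_0+1))$, or $r=3n_0$ and $\gamma=1/32$. In both cases $r/\gamma=O(n_0)$, which proves the claim. □

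### F.2 Proof of Proposition 6

(a) Index the coordinates by $0,\dots,p-1$. For $i\ge1$, let $L_i=(e_0+e_i)(e_0+e_i)^\top$ and $A_i=L_i-e_0e_0^\top$. Let $\mathcal M$ be the span of the $A_i$. The pairs $(A_i,L_i)$ are $p-1$ decompositions of the same symmetric matrix.

For $A=\sum_j\alpha_jA_j$, we have $\|A\|^2=3\|\alpha\|^2$. The kernel of $L_i$ has an orthonormal basis consisting of $(e_0-e_i)/\sqrt2$ and the $e_j$ with $j\ne0,i$. In this basis, the compression of $A$ has diagonal entries $-\alpha_i/2$ and $\alpha_j$. The normal component of $A$ at $L_i$ therefore has squared norm at least $\|A\|^2/12$. So the squared sine of the angle between $\mathcal M$ and each tangent space is at least $1/12$.

(b) Split the vertices into $p/4$ groups of four, and let $\Theta=6I-\sum_G\mathbf 1_G\mathbf 1_G^\top$, where $G$ ranges over the groups. For each $G$, take $L=\mathbf 1_G\mathbf 1_G^\top$ and $S=\Theta+L$. The graph of $S$ is the union of the cliques on the other groups, so its degree is at most three.

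A tangent matrix at $L$ vanishes on $G^c\times G^c$, and no pair in $G\times G^c$ is an edge. On $G\times G$, the calculation in F.1 shows that at least a quarter of its squared norm is off the diagonal. All $p/4$ pairs therefore satisfy (6) for $\Gamma=\emptyset$, with $\gamma=1/4$. □
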